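# The Number of Projections Needed to Solve a Lipschitz Pseudo-monotone Variational Inequality with a Subgradient Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extragradient method projects twice per iteration onto the feasible set of a Variational Inequality Problem (VIP), and the subgradient extragradient method projects once. We determine how many such projections are needed in an entire run. We assume that the mapping is Lipschitz continuous and pseudo-monotone, that a solution exists, and that the feasible set is a level set of a convex function on $R^n$ whose values and subgradients are freely available. No constraint qualification is imposed. The least number of exact projections with which a deterministic method can guarantee convergence of its iterates to a solution is $0$ for $n\le 2$ and $2n-3$ for $n\ge 3$. An extragradient algorithm attains the latter number, and the lower bound holds even for constant mappings and differentiable constraints. We also disprove a conjecture of Censor, Gibali and Reich on epi-convergent approximations of the feasible set.

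**Keywords:** Epi-convergence, extragradient method, lower bound, projection, subgradient, variational inequality.

## 1 Introduction

Given a convex function $c:R^n\to R$ and a mapping $f:R^n\to R^n$, we study the VIP of finding

$$x^*\in S:=\{x\mid c(x)\le 0\}\quad\text{with}\quad\langle f(x^*),x-x^*\rangle\ge 0\ \text{ for all }x\in S.\tag{1.1}$$

Korpelevich's method [14] solves it by the iteration

$$y^k=P_S(x^k-\tau f(x^k)),\qquad x^{k+1}=P_S(x^k-\tau f(y^k)),\tag{1.2}$$

where $P_S$ is the nearest point projection. Each projection is an optimization problem in its own right. In contrast, a single subgradient $\xi\in\partial c(z)$ yields the set

$$T(z):=\{w\mid c(z)+\langle\xi,w-z\rangle\le 0\}\supseteq S,\tag{1.3}$$

onto which one can project in closed form. Censor, Gibali and Reich [7] replaced the second projection in (1.2) by a projection onto a half-space. They then asked whether the first can be replaced too.

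We answer this question for all deterministic methods at once. Allow a method unlimited use of $f$, $c$ and subgradients of $c$, and count only its calls to $P_S$. Let $\pi(n)$ be the least total number of calls that guarantees convergence to a solution under the assumptions of [7], recalled as Conditions 2.3–2.5 below. Our main result (Theorem 5.2) is

$$\pi(1)=\pi(2)=0,\qquad \pi(n)=2n-3\quad(n\ge 3).\tag{1.4}$$

Thus all but finitely many projections can be removed. But for $n\ge3$ they cannot all be removed, whatever step sizes, line searches, averaging or memory are used. In an infinite-dimensional Hilbert space no fixed number suffices.

We prove two further impossibility results. For $n\ge 3$ and possibly unbounded $S$, a method with no projections cannot even guarantee that its distance to the solution set tends to zero, and randomization does not repair this (Theorem 6.1). For $n=2$, no deterministic method converges for every increasing sequence of sets that epi-converges to $S$ (Theorem 6.2). The latter disproves [7, Conjecture 6.5].

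Section 2 presents the algorithm and Section 3 proves its convergence. Section 4 constructs feasible sets that resist a given method, and Section 5 derives the lower bound. Section 6 treats randomization and approximate feasible sets.

### 1.1 Relation with previous work

The methods of [7, 16, 18] use one projection per iteration, hence infinitely many in total. Convergence theorems for methods that avoid $P_S$ involve additional hypotheses. Fukushima [10] assumes strong monotonicity and Slater's condition. Bello Cruz and Iusem [4] and, recently, Díaz Millán [8] use a Slater point. He and Wu [13] and Cao and Guo [6] assume a smooth constraint and a bound on $f$ in terms of $\nabla c$ on the boundary of $S$. Boob, Deng and Khalafi [5] assume that a Lagrange multiplier exists. Zhang, He and Muehlebach [19] bound a gap function and the constraint violation, which does not give convergence of the iterates. Projections were counted in stochastic convex minimization by Mahdavi et al. [15], again under a regularity condition on the constraint. Our lower bound shows that some additional hypothesis is unavoidable if $P_S$ is to be dispensed with.

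Several ingredients of our algorithm are known. Finding an affine hull with two oracle calls per dimension goes back to Edmonds, Lovász and Pulleyblank [9]; see also [11]. The inner loop is Haugazeau's [12, 3]. Restoring feasibility by moving toward an interior point occurs in [4, 8], and the last step of each iteration is that of [7].

The lower bound uses a resisting oracle in the sense of Nemirovski and Yudin [17]. Bakushinskii [1] and Bastounis, Hansen and Vlačić [2] proved impossibility theorems for problems with inexact data. In (1.4), however, all data are exact and neither a rate nor an error certificate is demanded. To our knowledge, the count (1.4) and the lower bounds are new.

## 2 The finite-projection extragradient algorithm

Let $n\ge3$. The algorithm first locates the affine hull of $S$ to within one dimension. It keeps an affinely independent set $Z\subseteq S$, its affine hull $V$, and an affine subspace $W\supseteq S$.

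Let $z\in Z$, and let $v\ne0$ be parallel to $W$ and orthogonal to $V$. A **probe** from $z$ in the direction $v$ computes $P_S(z+v)$ and, if the result is $z$, also $P_S(z-v)$. If one of the results differs from $z$, it is added to $Z$. Otherwise $W$ is replaced by $W\cap(z+v^\perp)$.

**Algorithm 2.1** ***The initialization***

**Step 0:** *Choose $x^0\in R^n$ and $\tau>0$. Set $W=R^n$, $z_1=P_S(x^0)$ and $q=z_1-\tau f(z_1)$.*

**Step 1:** *Set $z_2=q$ if $c(q)\le0$, and $z_2=P_S(q)$ otherwise. If $z_2=z_1$, stop with output $z_2$. Otherwise set $Z=\{z_1,z_2\}$, $v=q-z_2$ and $d=z_2-z_1$. Note that $\langle v,d\rangle\ge0$.*

**Step 2:** *Do one of the following.*

- *(a) If $v=0$, make any probe.*
- *(b) If $v\ne0$ and $\langle v,d\rangle=0$, probe from $z_2$ in the direction $v$. The value $P_S(z_2+v)=z_2$ is already known.*
- *(c) If $\langle v,d\rangle>0$, compute $z_3=P_S(z_2-\tau f(z_2))$. If $z_3=z_2$, stop with output $z_2$. Otherwise add $z_3$ to $Z$.*

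**Step 3:** *Make probes until $\dim W-\dim V=1$.*

If Algorithm 2.1 stops in Step 1 or 2, its output is repeated forever. Otherwise we continue as follows, with $z$ always denoting the barycenter of $Z$.

**Algorithm 2.2** ***The finite-projection extragradient algorithm***

**Step 0:** *Take $Z$, $V$ and $W$ from Algorithm 2.1. Choose a summable sequence $\{\theta_k\}\subset(0,1)$, and set $x^1=z$ and $k=1$.*

**Step 1:** *If $V\ne W$, let $e$ be a unit vector parallel to $W$ and orthogonal to $V$. If $c\le0$ at one of the points $z\pm\theta_ke$, add one such point to $Z$, so that $V$ becomes $W$.*

**Step 2:** *Set $q^k=x^k-\tau f(x^k)$ and $w_0=P_V(q^k)$. For $j=0,1,\dots$, let*

$$G_j=\{w\in V\mid\langle q^k-w_j,w-w_j\rangle\le0\}.\tag{2.1}$$

*If $c((1-\theta_k)w_j+\theta_kz)\le0$, leave the loop with*

$$w^k=w_j,\qquad T_k=G_j,\qquad y^k=(1-\theta_k)w^k+\theta_kz.\tag{2.2}$$

*Otherwise set $w_{j+1}=P_{G_j\cap T(w_j)}(q^k)$.*

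**Step 3:** *Compute $x^{k+1}=P_{T_k}(x^k-\tau f(y^k))$, increase $k$ by one and go to Step 1.*

Steps 1–3 never call $P_S$. They project only onto intersections of $V$ with at most two half-spaces, and they evaluate $f$ twice per iteration.

We call the problem **admissible** if it satisfies the following conditions.

**Condition 2.3** *The set $\mathrm{SOL}(S,f)$ of solutions of (1.1) is not empty.*

**Condition 2.4** *$\langle f(x),x-x^*\rangle\ge0$ for all $x\in S$ and $x^*\in\mathrm{SOL}(S,f)$.*

**Condition 2.5** *The mapping $f$ is $L$-Lipschitz on $R^n$.*

Condition 2.4 holds whenever $f$ is monotone or pseudo-monotone on $S$.

## 3 Convergence of the finite-projection extragradient algorithm

In this section the problem is admissible and $0<\tau<1/L$. The letter $M$ denotes constants that do not depend on $k$.

**Lemma 3.1** *Algorithm 2.1 calls $P_S$ at most $2n-3$ times. It either outputs a solution or ends with $Z\subseteq S\subseteq W$ and $\dim W-\dim V=1$.*

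**Proof.** Consider a probe, and let $p=P_S(z+v)$. If $p\in V$, then

$$\|v\|^2+\|z-p\|^2=\|z+v-p\|^2\le\|v\|^2,$$

so $p=z$. The same holds for $-v$. A point added to $Z$ therefore lies outside $V$. If both projections equal $z$, then $S\subseteq z+v^\perp$. So every probe preserves $S\subseteq W$ and lowers $\dim W-\dim V$ by one.

A stop occurs only at a fixed point of $x\mapsto P_S(x-\tau f(x))$, that is, at a solution.

In case (c) the inequality $\langle v,x-z_2\rangle\le0$, valid for $x\in S$, gives $S\cap V\subseteq\{z_2-td\mid t\ge0\}$. Moreover, $\tau\langle f(z_1),d\rangle=-\|d\|^2-\langle v,d\rangle$, whence

$$\tau\langle f(z_2),d\rangle<-(1-\tau L)\|d\|^2<0.\tag{3.1}$$

If $z_3=z_2-td$ with $t\ge0$, the projection inequality tested at $z_2$ reads $t^2\|d\|^2-t\tau\langle f(z_2),d\rangle\le0$. By (3.1), $t=0$. Thus a point $z_3\ne z_2$ lies outside $V$.

In each of the three cases, Steps 0–2 use at most three projections and, unless they stop, leave $\dim W-\dim V=n-2$. Step 3 uses at most $2(n-3)$ more. ■

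**Lemma 3.2** *The loop in Step 2 of Algorithm 2.2 is finite, $S\cap V\subseteq T_k$, and $y^k\in S$. For all large $k$, the point $z$ is fixed and $V$ is the affine hull of $S$.*

**Proof.** We have $G_0=V$. If $S\cap V\subseteq G_j$, then $S\cap V\subseteq G_j\cap T(w_j)\subseteq G_{j+1}$ by the projection inequality. Since $w_j=P_{G_j}(q^k)$ and $w_{j+1}\in G_j$,

$$\|q^k-w_j\|^2+\|w_{j+1}-w_j\|^2\le\|q^k-w_{j+1}\|^2\le\|q^k-z\|^2.\tag{3.2}$$

Suppose the loop is infinite. Then $\{w_j\}$ is bounded and $w_{j+1}-w_j\to0$. Subgradients are bounded on bounded sets and $w_{j+1}\in T(w_j)$, so $\limsup c(w_j)\le0$. Hence a cluster point $\bar w$ lies in $S\cap V$. The point $z$ is interior to $S\cap V$ relative to $V$, and so is $(1-\theta_k)\bar w+\theta_kz$. The exit test is therefore passed for some $j$, a contradiction.

The set $Z$ changes at most once. If $V\ne W$ and $S$ has a point $s\notin V$, then $\mathrm{conv}(Z\cup\{s\})$ contains $z+te$ for all small $t$ of one sign. Step 1 then succeeds for some $k$. ■

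**Lemma 3.3** *For every $x^*\in\mathrm{SOL}(S,f)$ and all large $k$,*

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-(1-\tau^2L^2)\|x^k-y^k\|^2+M\theta_k(1+\|x^k-x^*\|^2).\tag{3.3}$$

**Proof.** Write $x,x^+,y,w$ for $x^k,x^{k+1},y^k,w^k$. By Lemma 3.2, $x^*\in T_k$ and $y\in S$. The projection inequality and Condition 2.4 give

$$\begin{aligned}\|x^+-x^*\|^2&\le\|x-x^*\|^2-\|x-x^+\|^2+2\tau\langle f(y),x^*-x^+\rangle\\&\le\|x-x^*\|^2-\|x-x^+\|^2+2\tau\langle f(y),w-x^+\rangle+2\tau\|f(y)\|\,\|y-w\|.\end{aligned}$$

Since $x^+\in T_k$, the two middle terms of the last line equal

$$\begin{aligned}&-\|x-w\|^2-\|w-x^+\|^2+2\langle x-\tau f(y)-w,x^+-w\rangle\\&\qquad\le-\|x-w\|^2-\|w-x^+\|^2+2\tau L\|x-y\|\,\|x^+-w\|\\&\qquad\le-\|x-w\|^2+\tau^2L^2\|x-y\|^2.\end{aligned}$$

Next, $\|x-w\|^2\ge\|x-y\|^2-2\|x-y\|\,\|y-w\|$ and $\|y-w\|=\theta_k\|w-z\|$. Finally, $\|w-z\|\le\|q^k-z\|$, because $w=P_{T_k}(q^k)$ and $z\in T_k$. Thus $\|w-z\|$, $\|x-y\|$ and $\|f(y)\|$ are all at most $M(1+\|x-x^*\|)$, and (3.3) follows. ■

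**Theorem 3.4** *Let $n\ge3$ and $0<\tau<1/L$. Under Conditions 2.3–2.5, Algorithms 2.1 and 2.2 together call $P_S$ at most $2n-3$ times, and their iterates converge to a solution of (1.1).*

**Proof.** By Lemma 3.1 we may assume that Algorithm 2.2 is reached. Since $\sum\theta_k<\infty$, inequality (3.3) shows that $\|x^k-x^*\|$ converges for every solution $x^*$, and that $x^k-y^k\to0$. Also $y^k-w^k\to0$.

Let $\bar x$ be a cluster point of $\{x^k\}$. It lies in $S$ because $y^k\in S$. For $s\in S$ and large $k$ we have

$$\langle x^k-\tau f(x^k)-w^k,s-w^k\rangle\le0.$$

In the limit, $\langle f(\bar x),s-\bar x\rangle\ge0$. So $\bar x$ is a solution, and the choice $x^*=\bar x$ gives $x^k\to\bar x$. ■

**Remark 3.5** *If $S$ has nonempty interior, evaluating $c$ along a dense sequence eventually yields $n+1$ affinely independent feasible points. Algorithm 2.2 can then start with $V=W=R^n$, in any dimension, and no projection is needed.*

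In the plane, sets with empty interior can also be handled without projections.

**Theorem 3.6** *For $n\le2$ there is a method that never calls $P_S$ and converges to a solution of every admissible problem.*

**Proof.** A problem on the line becomes a planar one if we use the constraint $\max\{c(s),|t|\}$ and the mapping $(f(s),0)$. So let $n=2$.

*The method.* Evaluate $c$ and a subgradient along a dense sequence $u_1,u_2,\dots$, and put $D_m=\bigcap_{i\le m}T(u_i)$. Local boundedness of subgradients gives $\bigcap_mD_m=S$. As soon as three non-collinear points $u_i$ are found to be feasible, switch to Algorithm 2.2 as in Remark 3.5.

Until then proceed as follows, from any $x^1$. Given $x^k$, let $q^k=x^k-\tau f(x^k)$ and $R_k=k+\|q^k\|$. Increase $m$, by at least one, until

$$E_k=\{x\in D_m\mid\|x\|\le R_k\}$$

lies in a strip of width $4^{-k}R_k^{-2}$. Set $x^{k+1}=P_{E_k}(q^k)$, or $x^{k+1}=x^k$ if $E_k$ is empty.

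If $S$ has interior points, the switch eventually occurs. Otherwise $S$ lies in a line, and each search for a strip ends by compactness. In that case we shall use the following fact:

$$\text{if }\{P_S(x^k)\}\text{ is bounded, then }\mathrm{dist}(x^k,S)\to0.\tag{3.4}$$

Indeed, suppose $\mathrm{dist}(x^k,S)\ge\varepsilon$ along a subsequence. The points of the segments $[P_S(x^k),x^k]$ at distance $\varepsilon$ from $S$ then have a cluster point. It lies in every $D_m$ but not in $S$, which is impossible. If $S$ is a single point, (3.4) completes the proof.

*Reduction to a line.* Otherwise let $\ell$ be the line spanned by $S$. For large $k$ the strip contains two fixed distinct points of $S$, so $E_k$ lies within $\delta_k=M4^{-k}/R_k$ of $\ell$. Put $I_k=P_\ell(E_k)$. The Hausdorff distance between $E_k$ and $I_k$ is at most $\delta_k$. Adding the projection inequalities for these two sets gives

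$$\|x^{k+1}-P_{I_k}(q^k)\|^2\le\delta_k\big(\mathrm{dist}(q^k,E_k)+\mathrm{dist}(q^k,I_k)\big)\le M4^{-k}.$$

For large $k$ the interval $I_k$ contains $P_S(q^k)$. Then $P_{I_k}(q^k)$ lies between $P_\ell(q^k)$ and $P_S(q^k)$, so its projection onto $S$ is $P_S(q^k)$.

Identify $\ell$ with $R$. Let $\varphi$ be the component of $f|_\ell$ along $\ell$, and let $\psi(t)=P_S(t-\tau\varphi(t))$. This function is Lipschitz and nondecreasing, and its fixed points are the solutions. With $t_k=P_\ell(x^k)$ and $s_k=P_S(x^k)=P_S(t_k)$, the estimates above yield

$$|s_{k+1}-\psi(t_k)|\le M2^{-k}.\tag{3.5}$$

*Convergence.* For each solution $t^*$, the point $\psi(t)$ lies between $t^*$ and $P_S(t)$. For instance, let $t>t^*$. Then $\psi(t)\ge\psi(t^*)=t^*$. If $t\in S$, Condition 2.4 gives $\psi(t)\le t$, and if $t\notin S$, then $\psi(t)\le\max S=P_S(t)$.

By (3.5), $|s_k-t^*|$ therefore converges. Now (3.4) gives $x^k-s_k\to0$, and hence $s_{k+1}-\psi(s_k)\to0$. A cluster point $\bar s$ of $\{s_k\}$ satisfies $|\psi(\bar s)-t^*|=|\bar s-t^*|$, with $\psi(\bar s)$ between $t^*$ and $\bar s$. So $\psi(\bar s)=\bar s$. Taking $t^*=\bar s$ finishes the proof. ■

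## 4 The resisting feasible set

**Definition 4.1** *A **method** is given $n$ and $L$. At each step $k=1,2,\dots$ it chooses a point $p$ and asks for one of the following: $f(p)$; the value $c(p)$ together with a subgradient at $p$; or $P_S(p)$. It then outputs a point $x^k$. Its choices are arbitrary deterministic functions of the answers received. It has **budget** $b$ if it calls $P_S$ at most $b$ times on every admissible problem.*

An algorithm that makes several queries per iteration, or that stops, fits this definition by repeating its output. The number $\pi(n)$ is the least budget of a method whose outputs converge to a solution of every admissible problem.

Fix $n\ge3$ and a unit vector $g$, and let $f\equiv g$. We call $h(x)=\langle g,x\rangle$ the height of $x$. The solutions of (1.1) are the lowest points of $S$, and the problem is admissible whenever such points exist.

Our first lemma shows that a feasible set can be shrunk without changing earlier answers about $c$. For $a,b\ge0$ define

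$$\Phi(a,b)=\max_{0\le s\le1}\{sa+(1-s^2)b\}=\begin{cases}a,&a\ge2b,\\ b+a^2/(4b),&a<2b.\end{cases}\tag{4.1}$$

This function is convex, nondecreasing in each variable, and differentiable away from the origin. It satisfies $\max\{a,b\}\le\Phi(a,b)\le a+b$.

**Lemma 4.2** *Let $C_0\supseteq C_1\supseteq\cdots$ be closed convex sets with nonempty intersection $S$. Put $d_k=\mathrm{dist}(\cdot,C_k)$, choose $0<\eta_k\le2^{-k}$, and define*

$$c_0=d_0^2,\qquad c_k=\Phi(c_{k-1},\eta_kd_k^2).\tag{4.2}$$

*Then $c_k$ and $c=\lim c_k$ are nonnegative differentiable convex functions, with zero sets $C_k$ and $S$, respectively. If $p\notin C_i$ and*

$$2\eta_kd_k(p)^2<c_i(p)\tag{4.3}$$

*for all $k>i$, then $c=c_i$ in a neighborhood of $p$.*

**Proof.** By induction, $c_k$ is convex and $\max\{c_{k-1},\eta_kd_k^2\}\le c_k\le2d_k^2$. It is differentiable off $C_k$ by the chain rule, and on $C_k$ by the upper bound. The increasing limit $c$ is convex and satisfies $c\le2\,\mathrm{dist}(\cdot,S)^2$. So $c$ has zero set $S$ and is differentiable there.

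Near a point $p\notin S$, some $c_i$ is bounded away from zero, while $\eta_kd_k^2\to0$ uniformly. By (4.1), the sequence $\{c_k\}$ is eventually constant on a neighborhood of $p$, so $c$ is differentiable at $p$. Under (4.3), each of the finitely many remaining steps after step $i$ also leaves the function unchanged near $p$. ■

Below, $C$ is a compact convex set of points not yet excluded, and $Q\subseteq C$ is a polytope, possibly empty, of points known to be feasible. Put

$$\Omega(C,Q)=\{x\in\mathrm{int}\,C\mid h(x)<h(z)\text{ for all }z\in Q\}.\tag{4.4}$$

The next lemma answers a projection query inside a prescribed affine subspace, while keeping this set nonempty.

**Lemma 4.3** *Let $\Lambda\supseteq Q$ be an affine subspace of dimension at least two that meets $\Omega(C,Q)$ and on which $h$ is not constant. For every $q\in R^n$ there is $z\in C\cap\Lambda$ such that the sets*

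$$C'=C\cap H,\quad\text{where } H=\{x\mid\langle q-z,x-z\rangle\le0\},\qquad Q'=\mathrm{conv}(Q\cup\{z\})$$

*satisfy $Q'\subseteq C'$, $z=P_{C'}(q)$ and $\Omega(C',Q')\ne\emptyset$. Moreover, $\Omega(C',Q')$ meets $\Lambda$, except possibly when*

$$q\notin\Lambda\quad\text{and}\quad P_\Lambda(q)\in Q.\tag{4.5}$$

**Proof.** The equality $z=P_{C'}(q)$ follows from the definition of $H$. Write $\bar q=P_\Lambda(q)$ and $\Omega=\Omega(C,Q)$. If $q\in Q$, take $z=q$; nothing changes.

In case (4.5) take $z=\bar q$. Then $\Lambda$ lies in the boundary of $H$. The points of $\mathrm{int}\,H$ close to a point of $\Lambda\cap\Omega$ belong to $\Omega(C',Q')$.

The remaining case is $\bar q\notin Q$. Let $\bar g\ne0$ be the component of $g$ parallel to $\Lambda$. The set $\Lambda\cap\Omega$ is open in $\Lambda$. If $Q\neq\emptyset$, its closure contains a lowest point of $Q$, by convexity. Since $\dim\Lambda\ge2$, we can choose $a\in\Lambda\cap\Omega$ such that

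$$\bar q\notin K:=\mathrm{conv}(Q\cup\{a\})\quad\text{and}\quad a\notin\bar q+R\bar g.$$

Take $z=P_K(\bar q)$. For $x\in\Lambda$ we have $\langle q-z,x-z\rangle=\langle\bar q-z,x-z\rangle$. Hence $K\subseteq H$, and $H\cap\Lambda$ is a half-space of $\Lambda$ whose relative interior lies in $\mathrm{int}\,H$.

If $z\ne a$, then $h(a)<h(z)$, because $a$ is the only lowest point of $K$. The points of $\Lambda\cap\mathrm{int}\,H$ close to $a$ then lie in $\Omega(C',Q')$.

If $z=a$, then $\bar q-a$ and $\bar g$ are linearly independent. So some $u$ parallel to $\Lambda$ satisfies $\langle\bar q-a,u\rangle<0$ and $\langle\bar g,u\rangle<0$. Then $a+tu\in\Lambda\cap\Omega(C',Q')$ for small $t>0$. ■

The last lemma supplies candidate feasible sets. Their solution jumps when the index $j$ increases, and the parameter $\sigma$ lets them avoid any point outside $Q$.

**Lemma 4.4** *Suppose that $\Omega=\Omega(C,Q)$ is nonempty and that $Q$ lies in an affine subspace of dimension $n-2$. Then there are $\rho>0$, points $v_0,v_1,\dots$, and triangles $\Delta_j(\sigma)$ depending continuously on $\sigma\in[-1,1]$, such that, with $K_j(\sigma)=\mathrm{conv}(Q\cup\Delta_j(\sigma))$:*

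*(i) $\Delta_{j+1}(\sigma)\subseteq\Delta_j(\sigma)\subset\Omega$;*

*(ii) $K_j(\sigma)\cap K_j(\sigma')=Q$ whenever $\sigma\ne\sigma'$;*

*(iii) $K_j(\sigma)$ has a unique lowest point, which is within $\rho/8$ of $v_j$, and $\|v_j-v_{j+1}\|\ge\rho$.*

**Proof.** Let $\Gamma\supseteq Q$ be the given subspace. Choose $o\in\Omega\setminus\Gamma$ so that $h$ is not constant on the hyperplane $\Pi$ spanned by $\Gamma$ and $o$. Let $\lambda$ be the affine function on $\Pi$ that vanishes on $\Gamma$ and equals one at $o$.

Since $\dim\Pi\ge2$, there are distinct points $a,b\in\Pi$, arbitrarily near $o$, with $h(a)=h(b)<h(o)$. Choose them so that the triangle $\mathrm{conv}\{o,a,b\}$ lies in $\Omega\cap\{\lambda>0\}$. With $s_j=\frac12+2^{-j-1}$, put

$$v_j=\begin{cases}o+s_j(a-o),&j\text{ even},\\ o+s_j(b-o),&j\text{ odd}.\end{cases}$$

The even and the odd terms lie on disjoint compact segments. Let $\rho$ be the distance between these segments. The triangles $\Delta_j=\mathrm{conv}\{o,v_j,v_{j+1}\}$ decrease, and $v_j$ is the only lowest point of $\Delta_j$.

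As $h$ is not constant on $\Pi$, there is a vector $w\perp g$ that is not parallel to $\Pi$. Define

$$A_\sigma(x)=x+\sigma\lambda(x)w\quad(x\in\Pi),\qquad\Delta_j(\sigma)=A_\sigma(\Delta_j).$$

The affine map $A_\sigma$ fixes $Q$ and preserves heights. Hence (i) and (iii) hold if $\|w\|$ is small enough.

If $A_\sigma(x)=A_{\sigma'}(x')$ with $\sigma\ne\sigma'$, then $x=x'$ and $\lambda(x)=0$. On $\mathrm{conv}(Q\cup\Delta_j)$ the function $\lambda$ vanishes exactly on $Q$. This proves (ii). ■

## 5 Failure of methods with fewer projections

**Theorem 5.1** *Let $n\ge3$. For every method with budget $2n-4$ there is an admissible problem on which its outputs do not converge to a solution. In this problem $f$ is constant, $c$ is nonnegative and differentiable, and $S$ is compact.*

**Proof.** We answer the queries one at a time. In doing so we construct decreasing sets $C_k$, starting with the closed unit ball $C_0=B$, and the functions $c_k$ of (4.2).

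Let $Q$ be the convex hull of the projections returned so far. We maintain $Q\subseteq C_k$ and $\Omega(C_k,Q)\ne\emptyset$. Once $C_k$ is defined, we choose $\eta_k$ so that (4.3) holds for every point $p\notin C_i$ at which $c$ was queried at a step $i<k$.

A *stage* starts at the beginning and after each projection. At the start of each stage we apply Lemma 4.4 to the current sets and put $j=0$ and $\sigma=0$. Its dimension hypothesis is checked below. During a stage we maintain $\Delta_j(\sigma)\subset\mathrm{int}\,C_k$.

*Queries about $f$ or $c$.* Suppose that step $k$ is such a query, at the point $p$. Change $\sigma$ by at most $2^{-k}$, keeping $\Delta_j(\sigma)\subset\mathrm{int}\,C_{k-1}$, so that $p\notin K_j(\sigma)$ unless $p\in Q$. This is possible by continuity and Lemma 4.4(ii). Put

$$C_k=C_{k-1}\cap(K_j(\sigma)+\delta_kB),\tag{5.1}$$

where $0<\delta_k\le1/k$ is so small that $p\notin C_k$ unless $p\in Q$. Answer with $g$, or with $c_k(p)$ and $\nabla c_k(p)$. If the output satisfies $\|x^k-v_j\|\le\rho/4$, increase $j$ by one.

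The set $\Omega(C_k,Q)$ remains nonempty, since it contains $\Delta_j(\sigma)$. We also need the following observation:

$$\text{if }\emptyset\ne Q\subseteq\Lambda\text{ and the affine subspace }\Lambda\text{ meets }\Omega(C_{k-1},Q),\text{ then it meets }\Omega(C_k,Q).\tag{5.2}$$

To see this, join a lowest point $z$ of $Q$ to a point of $\Lambda\cap\Omega(C_{k-1},Q)$. By (5.1), the points of the open segment that are close to $z$ lie in $\Omega(C_k,Q)$.

*Projection queries.* Suppose that step $k$ is the $i$-th projection query, at the point $q$. We answer by Lemma 4.3 and set $C_k=C'$ and $Q=Q'$. The subspace $\Lambda$ is chosen as follows.

- For $i=1,2$, use $\Lambda=R^n$. After the second answer, replace $\Lambda$ by a line containing $Q$.
- For odd $i\ge3$, first enlarge $\Lambda$ by one dimension, adjoining a point $a\notin\Lambda$ of the open set $\Omega(C_{k-1},Q)$. If $q\notin\Lambda$, choose $a$ with $\langle q-P_\Lambda(q),a-P_\Lambda(q)\rangle\ne0$. The projection of $q$ onto the new subspace then lies outside the old one, hence outside $Q$. In either case (4.5) fails for the new $\Lambda$, so $\Lambda$ meets $\Omega(C_k,Q)$ after the answer.
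- For even $i\ge4$, keep $\Lambda$. It meets $\Omega(C_{k-1},Q)$ by the previous case and (5.2).

For $i\ge3$ the subspace $\Lambda$ contains a point of $Q$ and a strictly lower point, so $h$ is not constant on it. Thus Lemma 4.3 applies each time.

After $i\le2n-4$ projections, $Q$ lies in an affine subspace of dimension at most

$$\max\{1,\lceil i/2\rceil\}\le n-2.$$

So Lemma 4.4 applies at every stage. The first $k$ answers are those of the admissible problem with constraint $c_k$. The method therefore never asks for more than $2n-4$ projections.

*The limit problem.* Let $S=\bigcap C_k$, and let $c$ be given by Lemma 4.2. A projection returned at step $k$ belongs to $S$ and is the nearest point of $C_k\supseteq S$, so it is correct. At a queried point of $Q$, both the answer and the true value and gradient of $c$ are zero. The other answers about $c$ are correct by (4.3). Hence we have described the run of the method on this admissible problem.

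Consider the last stage, which is infinite. If $j$ increases infinitely often, then for every $j$ some output lies within $\rho/4$ of $v_j$, at increasing times. Since $\|v_j-v_{j+1}\|\ge\rho$, the outputs do not converge.

Otherwise $j$ is eventually constant, and $\|x^k-v_j\|>\rho/4$ for all large $k$. The parameter $\sigma$ converges to some $\bar\sigma$. Each $C_k$ contains all later candidate sets, so (5.1) gives $S=K_j(\bar\sigma)$. The only solution is then within $\rho/8$ of $v_j$, and the outputs do not converge to it. ■

Theorems 3.4, 3.6 and 5.1 together give our main result.

**Theorem 5.2** *For the methods of Definition 4.1 and the problems satisfying Conditions 2.3–2.5, $\pi(1)=\pi(2)=0$ and $\pi(n)=2n-3$ for every $n\ge3$.*

**Corollary 5.3** *In an infinite-dimensional real Hilbert space, no deterministic method with a fixed finite budget converges weakly to a solution of every admissible problem with a continuous convex constraint.*

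**Proof.** Given a budget $b$, choose $n\ge3$ with $2n-4\ge b$. Identify $R^n$ with a subspace, with orthogonal projection $P$. For $c\ge0$ on $R^n$, the constraint $c(Px)+\|x-Px\|^2$ defines the same set $S$. With $f\equiv g$, each query about this problem can be answered by one query of the same kind in $R^n$. Weak convergence of $\{x^k\}$ to a solution would give convergence of $\{Px^k\}$ to a solution, contrary to Theorem 5.1. ■

**Remark 5.4** *The two-subgradient extragradient algorithm [7, Algorithm 6.2] has budget zero. For $n\ge3$, neither it nor any deterministic modification that avoids $P_S$ converges on all solvable problems with $f$ monotone and Lipschitz on $R^n$. If the inequality in Condition 2.4 is instead required for all $x\in R^n$, then $f$ vanishes at every solution. Our lower bound does not concern that narrower class.*

## 6 Further algorithmic possibilities

One might hope to avoid projections by randomizing, and by asking only that the iterates approach the solution set. By a randomized method we mean a family of methods depending measurably on a random seed and on the answers. When $S$ may be unbounded, this weaker goal is also out of reach.

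**Theorem 6.1** *Let $n\ge3$. For every randomized method that never calls $P_S$ there is an admissible problem, with $f$ constant, $c$ differentiable and $S$ unbounded, such that with probability at least $1/3$,*

$$\limsup_{k\to\infty}\mathrm{dist}(x^k,\mathrm{SOL}(S,f))\ge1/2.\tag{6.1}$$

**Proof.** Let $h$ be the second coordinate, and for $j\ge1$ let

$$F_j=\{(s,t)\in R^2\mid s\ge0,\ t\ge\max\{-1,-s/j\}\}.$$

These sets decrease. The least height is $-1$ on each of them and $0$ on their intersection, and it is attained in both cases.

We construct sets $C_k=F_j\times J_k\times R^{n-3}$ that do not depend on the seed, starting with $j=1$ and $J_0=[0,1]$. Consider the run in which step $k$ is answered using $g$ and $c_k$. The law of its $k$-th query point $p_k$ is determined by our earlier choices. At step $k$ do the following.

1. Choose a nondegenerate compact interval $J_k\subseteq J_{k-1}$ that contains the third coordinate of $p_k$ with probability at most $2^{-k}/12$.
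2. Choose $\eta_k$ so small that, except with probability at most $2^{-k}/12$, inequality (4.3) holds at every $p_i\notin C_i$ with $i<k$.
3. Increase $j$ by one if $h(x^k)<-1/2$ with probability at least $1/2$.

By Lemma 4.2, outside an event of probability at most $1/6$ this run is the true run on the limit problem.

If $j\to\infty$, the solutions have height $0$, while $h(x^k)<-1/2$ has probability at least $1/2$ for infinitely many $k$. Otherwise the solutions have height $-1$, while $h(x^k)\ge-1/2$ has probability at least $1/2$ for all large $k$. In either case, Fatou's lemma shows that with probability at least $1/2$ the error in height is at least $1/2$ infinitely often. Subtracting $1/6$ gives (6.1). ■

Another possibility, proposed in [7], is to work with simpler sets $S_k$ that epi-converge to $S$. For an increasing sequence of closed convex sets, this means that $S$ is the closure of their union. Even complete knowledge of these sets is not enough.

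**Theorem 6.2** *Let $f\equiv(0,1)$ on $R^2$. No deterministic rule that computes $x^k$ from $S_0,\dots,S_k$ converges to a point of $\mathrm{SOL}(S,f)$ for every increasing sequence of compact convex polygons $S_k$ with a compact epi-limit $S$.*

**Proof.** For $j\ge1$, let

$$U_j=\{(s,t)\mid|s|\le1,\ 4^{-j}(2+(-1)^js)\le t\le1\}.$$

These polygons increase and epi-converge to $[-1,1]\times[0,1]$. The only solution on $U_j$ has $s=-(-1)^j$.

Suppose that such a rule exists. It must succeed on eventually constant sequences. So we may present $U_1$ repeatedly until an output lies within $1/2$ of the solution on $U_1$, then do the same with $U_2$, and so on. The resulting sequence of sets is increasing and has a compact epi-limit. But the first coordinate of $x^k$ is at least $1/2$ infinitely often and at most $-1/2$ infinitely often, a contradiction. ■

**Remark 6.3** *Theorem 6.2 applies to Algorithms 4.3 and 6.1 of [7]. It disproves Conjecture 6.5 there, which proposes that the convergence theorem remains true without the inclusions $S_k\subseteq S_{k+1}\subseteq S$. Since our sets satisfy these inclusions, Theorem 5.2 of [7] also needs a further hypothesis. The proof of its Lemma 5.1 tests the projection inequality for $S_k$ at a solution that need not belong to $S_k$.*

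Our results concern exact oracles, and we have not bounded the number of subgradient evaluations in Algorithm 2.2. For $n\ge3$, Theorems 3.4 and 6.1 place the randomized analogue of $\pi(n)$ between $1$ and $2n-3$. We leave its value open.

**Problem 6.4** *Find the least budget of a randomized method that converges almost surely to a solution of every admissible problem in $R^n$.*

## References

[1] A. B. Bakushinskii, Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion, *USSR Computational Mathematics and Mathematical Physics* **24** (1984), 181–182.

[2] A. Bastounis, A. C. Hansen and V. Vlačić, The extended Smale's 9th problem, arXiv:2110.15734.

[3] H. H. Bauschke and P. L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, *Mathematics of Operations Research* **26** (2001), 248–264.

[4] J. Y. Bello Cruz and A. N. Iusem, An explicit algorithm for monotone variational inequalities, *Optimization* **61** (2012), 855–871.

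[5] D. Boob, Q. Deng and M. Khalafi, First-order methods for stochastic variational inequality problems with function constraints, arXiv:2304.04778.

[6] Y. Cao and K. Guo, On the convergence of inertial two-subgradient extragradient method for variational inequality problems, *Optimization* **69** (2020), 1237–1253.

[7] Y. Censor, A. Gibali and S. Reich, Extensions of Korpelevich's extragradient method for the variational inequality problem in Euclidean space, *Optimization* **61** (2012), 1119–1132. Statements and their numbers refer to the version of October 28, 2010.

[8] R. Díaz Millán, A projection-free algorithm for variational inequalities in Hilbert spaces with strong convergence, arXiv:2606.17640.

[9] J. Edmonds, L. Lovász and W. R. Pulleyblank, Brick decompositions and the matching rank of graphs, *Combinatorica* **2** (1982), 247–274.

[10] M. Fukushima, A relaxed projection method for variational inequalities, *Mathematical Programming* **35** (1986), 58–70.

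[11] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer-Verlag, Berlin, 1988.

[12] Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, Thesis, Université de Paris, 1968.

[13] S. He and T. Wu, A modified subgradient extragradient method for solving monotone variational inequalities, *Journal of Inequalities and Applications* (2017), Article 89.

[14] G. M. Korpelevich, The extragradient method for finding saddle points and other problems, *Ekonomika i Matematicheskie Metody* **12** (1976), 747–756.

[15] M. Mahdavi, T. Yang, R. Jin, S. Zhu and J. Yi, Stochastic gradient descent with only one projection, *Advances in Neural Information Processing Systems* **25** (2012).

[16] Yu. Malitsky, Projected reflected gradient methods for monotone variational inequalities, *SIAM Journal on Optimization* **25** (2015), 502–520.

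[17] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[18] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM Journal on Control and Optimization* **38** (2000), 431–446.

[19] L. Zhang, N. He and M. Muehlebach, Primal methods for variational inequality problems with functional constraints, arXiv:2403.12859.
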